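# When the Bethe Mean Field Theory of the Restricted Boltzmann Machine Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing estimates the free energy of a restricted Boltzmann machine through the Bethe approximation. We determine when this approximation is exact for deterministic weight matrices with vanishing entries and bounded operator norm. Exact means that the global optimum of the Bethe functional gives the log-partition function of $n$ units up to $o(n)$, uniformly in the biases. If message passing is uniformly stable, exactness is equivalent to two conditions. First, signed sums over short loops are negligible under every reweighting of the units. Second, well separated Bethe states together do not outweigh the best one. The first condition is necessary even without stability. It implies the second when the squared weights at each unit sum to at most $0.58$, and is then necessary and sufficient by itself. Gaussian weights meet both conditions throughout their uniformly stable range.

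---

The restricted Boltzmann machine (RBM) is a basic model of unsupervised learning and a building block of deep networks [1]. Training it, or comparing two trained machines, requires its partition function. Huang and Toyoizumi [2] estimated this quantity by message passing, which for small weights reduces to the Thouless-Anderson-Palmer (TAP) equations [3]. They assessed the estimate on single instances by a stability analysis and by Gibbs sampling. Such equations have since been used for training [4].

However, a trained machine is not a sample of independent random weights, and its biases depend on its weights. Proofs of the TAP formula for spin glasses rely on the randomness of the couplings [5]. For deterministic couplings, the free energy is understood for locally tree-like ferromagnets [6], and when the naive mean field approximation suffices [7]. Montanari and Ren [8] recently treated sparse signed graphs under a spectral high-temperature condition. Spectral conditions also give rapid mixing [9,10], and the dynamics of message passing has been analyzed on some deterministic matrices [11]. None of these results says which dense weight matrices the Bethe approximation describes. Physics suggests two obstacles besides instability: loop corrections [12–14] and exponentially many competing states [15].

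Here, we prove that for a stable machine with small weights and bounded norm these are the only two obstacles, and that either one produces an extensive error. At moderate coupling, the second cannot occur without the first. The characterization assumes no randomness, and no convexity or uniqueness of the fixed point.

Consider $N$ visible and $M$ hidden units with weights $w_{ai}$, and put $n=N+M$. We collect all units in $\sigma\in\{\pm1\}^n$ and all biases in $b\in\mathbb R^n$, so that

$$
Z(b)=\sum_\sigma e^{\frac12\sigma\cdot J\sigma+b\cdot\sigma},\qquad J=\begin{pmatrix}0&w^{\rm T}\\ w&0\end{pmatrix}.
$$

Theorems 1 and 2 below hold for any symmetric $J$ with zero diagonal. Throughout, we consider a sequence of machines with $n\to\infty$ and

$$
\|J\|=O(1),\qquad \max_{ij}|J_{ij}|\to0. \tag{1}
$$

We write $|v|$ for the Euclidean norm, $[v]$ for the diagonal matrix of $v$, and $\circ$ for the entrywise product. Functions of vectors and inequalities between vectors are entrywise. Constants $C$ never depend on $n$ or $b$. The matrix $S=J\circ J$ has bounded row sums and Frobenius norm $\|S\|_F=o(\sqrt n)$.

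Fix magnetizations $m\in[-1,1]^n$, and let $d=1-m^2$ and $D=[d]$. In the Bethe approximation, an edge contributes $J_{ij}m_im_j$ plus the maximum, over pair laws $p$ with these means, of $J_{ij}$ times the covariance minus the mutual information. The optimal law obeys $p_{++}p_{--}=e^{4J_{ij}}p_{+-}p_{-+}$, so its covariance is $J_{ij}d_id_j+O(J_{ij}^2)$. Integrating in $J_{ij}$, the maximum is $\frac12S_{ij}d_id_j+O(|J_{ij}|^3)$. Up to a uniform error $o(n)$, the Bethe functional is therefore

$$
\begin{aligned}
F_b(m)&=b\cdot m+\tfrac12m\cdot Jm+U(m^2),\\
U(x)&=\sum_iH(x_i)+\tfrac14(1-x)\cdot S(1-x).
\end{aligned}\tag{2}
$$

Here $H(x)$ is the entropy of a spin with mean $\sqrt x$. It is concave, with

$$
-2H'(x)=\kappa(x):=\sum_{k\ge0}\frac{x^k}{2k+1}.
$$

The maximizers of $F_b$ are interior. With $m=\tanh h$, they solve the TAP equations

$$
R(h):=-\nabla F_b(m)=h-b-Jm+m\circ Sd=0. \tag{3}
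$$

Let $\Psi(b)=\max_mF_b(m)$. We call the approximation *exact* if

$$
\sup_b|\ln Z(b)-\Psi(b)|=o(n).
$$

For small weights, the stability recursion of Ref. [2] multiplies the variances of the messages by $D^2S$ at each half step. The worst case is $D=I$, which occurs at zero bias. We call the machine *stable* if the total variance then decays geometrically from every initial condition:

$$
\max_i\sum_j(S^t)_{ij}\le C\theta^t\quad\text{for all }t,\text{ with a fixed }\theta<1. \tag{4}
$$

Stability ignores the signs of the weights. These enter through the sums over closed non-backtracking walks,

$$
\ell_k(\rho)=\sum_{\substack{i_1,\dots,i_k\\ i_{t+2}\ne i_t}}\ \prod_{t=1}^k\rho_{i_t}J_{i_ti_{t+1}},
$$

where $t$ is read modulo $k$. Our two conditions are as follows.

**(L) Negligible loops.** For every fixed $k$, $\ \sup_{\rho\in[0,1]^n}|\ell_k(\rho)|=o(n)$.

**(C) No competing states.** There is $c_0>0$ such that, for every fixed $r>0$,

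$$
\ln\sum_{m\in\mathcal F}e^{F_b(m)}\le\Psi(b)+o(n).
$$

This must hold uniformly over $b$ and over sets $\mathcal F\subset[-1,1]^n$ of at most $e^{c_0r^2n}$ points with pairwise distances at least $r\sqrt n$. The limit on the size of $\mathcal F$ prevents a single valley from being counted many times.

**Theorem 1.** *Assume Eq. (1).*

*(a) Exactness implies (L).*

*(b) For a stable machine, (L) implies $\ln Z(b)\ge\Psi(b)-o(n)$ uniformly in $b$.*

*(c) For a stable machine, the Bethe approximation is exact if and only if (L) and (C) hold.*

**Theorem 2.** *Assume Eq. (1) and $\sum_jJ_{ij}^2\le0.58$ for every $i$. Then the Bethe approximation is exact if and only if (L) holds.*

**Theorem 3.** *Let the $w_{ai}$ be independent centered Gaussians of variance $g/N$, with $M/N\to\alpha>0$ and $\alpha g^2<1$. Then the approximation is exact in probability. It remains so after any change of $J$ with squared Frobenius norm $o(n)$, even one that depends on $J$, provided the new machine satisfies Eqs. (1) and (4).*

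For example, let $w$ be $\sqrt{g/N}$ times a Hadamard matrix. The machine is stable for $g<1$. However,

$$
\ell_4(\mathbf 1)=\operatorname{tr}J^4-2\sum_i(S\mathbf 1)_i^2+\|S\|_F^2=-g^2n+o(n),
$$

so exactness fails for every $g>0$. In contrast, take any regular graphs whose girth and degree $q$ both diverge, with weights $\pm\sqrt{g/q}$ and $g\le0.58$. Theorem 2 gives exactness for every choice of signs that keeps $\|J\|$ bounded.

The rest of the paper proves the theorems. The starting point is a sum rule that follows from $|\sigma|^2=n$:

$$
\mathbb E\,Z(b+y)=e^{\eta n/2}Z(b),\qquad y\sim\mathcal N(0,\eta I). \tag{5}
$$

We test whether $e^\Psi$ obeys the same rule. The infinitesimal version of this test is the consistency of linear response that underlies the adaptive TAP method [16].

We use two standard facts. The first is the variational inequality

$$
\ln\mathbb E_Pe^f\ge\mathbb E_Qf-{\rm KL}(Q\|P). \tag{6}
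$$

The second is a form of Eldan's decomposition [17]. For a random $X\in[-1,1]^p$ and $L\ge1$, there is a label $\omega$ with

$$
I(X;\omega)\le\frac p{2L},\qquad \mathbb E\|{\rm Cov}(X|\omega)\|_F^2\le Lp. \tag{7}
$$

Indeed, take $\omega=tX+W_t$, with $W$ a Brownian motion. The information is at most $tp/2$, and $\mathbb E\operatorname{tr}{\rm Cov}(X|\omega)\le p$ decreases at rate $\mathbb E\|{\rm Cov}(X|\omega)\|_F^2$. Hence some $t\le1/L$ works.

First, we translate (L) into a spectral statement. For positive $\rho$, define

$$
A(\rho)=[1/\rho+S\rho]-J,\qquad
\Phi(\rho)=\ln\det A(\rho)+\sum_i\ln\rho_i-\tfrac12\rho\cdot S\rho.
$$

The function $\Phi$ extends analytically to small $\rho$. Put $X_{ij}=z\sqrt{\rho_i\rho_j}J_{ij}$ with $\rho\in[0,1]^n$. The weighted Ihara-Bass formula [18] is the identity of power series

$$
e^{-\sum_kz^k\ell_k(\rho)/k}=\prod_{i<j}(1-X_{ij}^2)\,
\det\Big(\delta_{ij}\Big(1+\sum_l\frac{X_{il}^2}{1-X_{il}^2}\Big)-\frac{X_{ij}}{1-X_{ij}^2}\Big).
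$$

By Eq. (1), dropping the denominators changes the matrix by $o(1)$ in norm. On a small fixed complex disc $|z|\le z_0$, we thus have

$$
-\sum_kz^k\ell_k(\rho)/k=\Phi(z\rho)+o(n), \tag{8}
$$

and both sides are analytic and $O(n)$. By Cauchy's estimates and Vitali's theorem, (L) is equivalent to $\Phi=o(n)$ uniformly on $[0,z_1]^n$, for any fixed $0<z_1\le z_0/2$. On this cube, $\Phi$ is $O(n)$-Lipschitz in the maximum norm.

Given a bounded vector $\Lambda$, we compare $[\Lambda]-J$ with an operator on a rooted tree. Every vertex of type $i$ has diagonal entry $\Lambda_i$ and one child of each type $j$, joined to it with weight $-J_{ij}$. Let $\nu$ be the spectral measure at the root, averaged over the $n$ types of root. Let $G_i(\zeta)$ be the root entry of the inverse of the operator plus $\zeta$, for a root of type $i$. Taking a Schur complement gives

$$
1/G+SG=\Lambda+\zeta. \tag{9}
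$$

Suppose that $\Lambda\ge1/\rho+S\rho$ for some positive $\rho$. For a parent $u$ of type $i$ and its child $u'$ of type $j$,

$$
2|J_{ij}f_uf_{u'}|\le S_{ij}\rho_jf_u^2+f_{u'}^2/\rho_j.
$$

Summing over edges shows that the quadratic form of the operator is at least $f_{\rm root}^2/\rho_{\rm root}$. Hence

$$
\Lambda\ge1/\rho+S\rho\ \Longrightarrow\ \operatorname{supp}\nu\subset[0,\infty),\quad G(\zeta)\le\rho\ \text{ for }\zeta>0. \tag{10}
$$

If $\Lambda=1/\rho+S\rho$, then Eq. (9) gives $\rho-G=\rho\circ G\circ(S(\rho-G)+\zeta)$. In this case $G(0^+)=\rho$ whenever $\|\rho\|_\infty^2\|S\|<1$.

Differentiating Eq. (9) also yields

$$
\frac{d}{d\zeta}\Phi(G(\zeta))=\operatorname{tr}([\Lambda]+\zeta-J)^{-1}-\sum_iG_i(\zeta). \tag{11}
$$

**Lemma 1.** *Under (L), the difference between $\nu$ and the empirical eigenvalue distribution of $[\Lambda]-J$ tends weakly to zero, uniformly over bounded $\Lambda$.*

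*Proof.* By Eq. (11), $\Phi(G(\zeta))/n$ is the difference of the integrals of $\ln(t+\zeta)$ under the two measures. It tends to zero for all large $\zeta$, since $G(\zeta)$ is then small. The measures live on a fixed compact interval, where these integrals determine a measure. ∎

The Hessian $-\nabla^2F_b=A(d)-2[m]S[m]$ need not be positive or invertible. The next lemma gives a substitute $\chi$ for its inverse. Write $\tilde J=J-[Sd]$.

**Lemma 2.** *Assume (L) and stability. There are uniformly bounded matrices $T(m)$, locally Lipschitz in the open cube, such that $\chi=DT$ is symmetric and, uniformly in $m\in[-1,1]^n$,*

$$
(I-\tilde JD)T=I+E,\qquad \|E\|_F=o(\sqrt n),\qquad \operatorname{tr}\chi=\sum_id_i+o(n). \tag{12}
$$

*Proof.* Let $\mathcal H=I-D^{1/2}\tilde JD^{1/2}$. Suppose first that $d\ge\tau$ for a fixed $\tau>0$, so that $\mathcal H=D^{1/2}A(d)D^{1/2}$. By Eq. (4), the vector $v=\sum_{t\ge0}(DSD)^t\mathbf 1$ lies in $[1,C]^n$, and $v-DSDv=\mathbf 1$. With $s=1/(2C^2)$ and $\rho=d\circ(1+sv)$, it follows that

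$$
1/\rho+S\rho\le(1-s/2)/d+Sd.
$$

By Eq. (10), Lemma 1 and the law of inertia, $\mathcal H$ has only $o(n)$ eigenvalues below $s/3$.

Set $f(t)=1/\max(t,s/4)$. The inverse of $D^{1/2}f(\mathcal H)D^{1/2}$ is at least $s/4$, and differs from $A(d)$ in rank $o(n)$. The measure $\nu$ associated with $A(d)$ is supported in $[s/2,\infty)$, and $\|S\|\le\theta$. Therefore

$$
\operatorname{tr}D^{1/2}f(\mathcal H)D^{1/2}=\sum_iG_i(0^+)+o(n)=\sum_id_i+o(n).
$$

Replacing a general $d$ by $\max(d,\tau)$ changes $\mathcal H$ by $O(\sqrt\tau)$ in norm. Hence the trace formula holds for all $d$, and only $o(n)$ eigenvalues of $\mathcal H$ lie below $s/4$.

Now take $T=I+\tilde JD^{1/2}f(\mathcal H)D^{1/2}$. The matrix $P=\mathcal Hf(\mathcal H)-I$ is bounded and has rank $o(n)$. Direct multiplication gives $E=\tilde JD^{1/2}PD^{1/2}$ and $\chi=D^{1/2}(f(\mathcal H)-P)D^{1/2}$. ∎

Next, we show that separated Bethe states make separate contributions to $Z$. We use a diffusion driven by the inverse TAP Hessian, as in sampling algorithms for spin glasses [19,20].

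**Lemma 3.** *Assume (L) and stability. There is $c_0>0$ such that, for every fixed $r>0$,*

$$
\ln Z(b)\ge\ln\sum_{m\in\mathcal F}e^{F_b(m)}-o(n),
$$

*uniformly over $b$ and the sets $\mathcal F$ described in (C).*

*Proof.* By continuity, we may take $\mathcal F$ in the open cube. Draw $m_0\in\mathcal F$ with probability proportional to $e^{F_b(m_0)}$, and solve

$$
dm_t=\chi(m_t)\,dW_t,\qquad dy_t=m_t\,dt+dW_t,\qquad y_0=0.
$$

The equation for $\operatorname{artanh}m_t$ has bounded coefficients, so $m_t$ stays in the open cube.

Since $A(d)\chi=I+E$ and $\|S\|_F=o(\sqrt n)$, we have $\operatorname{tr}(\chi\nabla^2F_b\,\chi)=-\operatorname{tr}\chi+o(n)$. The drift of $y_t\cdot m_t$ is $|m_t|^2+\operatorname{tr}\chi$. For fixed $t\ge1$, Itô's formula and Eq. (12) then give

$$
\mathbb EF_{b+y_t}(m_t)=\mathbb EF_b(m_0)+\frac{tn}2+\frac12\int_0^t\mathbb E|m_s|^2ds+o(n). \tag{13}
$$

The quantity $\mathbb E(n-|m_t|^2)$ decreases at rate $\mathbb E\|\chi\|_F^2\ge(\mathbb E\operatorname{tr}\chi)^2/n$, so it is at most $n/t+o(n)$. Testing with a product measure gives $\ln Z(b')\ge F_{b'}(m)-C(n-|m|^2)$ for all $b'$ and $m$.

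By Girsanov's theorem and the chain rule, the relative entropy of the path $y$ with respect to Brownian motion is at most $\frac12\int_0^t\mathbb E|m_s|^2ds-I(m_0;y)$. Equations (5), (6) and (13) now yield

$$
\ln Z(b)\ge\mathbb EF_b(m_0)+I(m_0;y)-Cn/t-o(n).
$$

Finally,

$$
y_1-m_0=\int_0^1\big(I+(1-s)\chi(m_s)\big)dW_s
$$

is sub-Gaussian with variance proxy $V=(1+\sup\|\chi\|)^2$. The point of $\mathcal F$ nearest to $y_1$ thus differs from $m_0$ with probability at most $|\mathcal F|e^{-r^2n/(8V)}$. For $c_0=1/(16V)$, Fano's inequality gives $I(m_0;y)\ge{\rm Ent}(m_0)-o(n)$, where ${\rm Ent}$ is the Shannon entropy. Since $\mathbb EF_b(m_0)+{\rm Ent}(m_0)=\ln\sum_{\mathcal F}e^{F_b}$, letting $t\to\infty$ finishes the proof. ∎

Taking a single point proves Theorem 1(b).

The remaining steps need control of the noise $y\sim\mathcal N(0,\eta I)$. Here $\eta$ is small and fixed, $n$ is large given $\eta$, and constants do not depend on $\eta$. Fix $a>0$ and at most $e^{a\eta n}$ matrices $Q$ of bounded norm. Outside an event of probability $e^{-a\eta n}$, each of them satisfies

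$$
\begin{gathered}
Qy=u+u',\qquad \|u\|_4^4\le C\eta^2n,\qquad |u'|\le C\eta\sqrt n,\\
|Qy|\le C\sqrt\eta\,\|Q\|_F+C\eta\sqrt n,\qquad
|y\cdot Qy-\eta\operatorname{tr}Q|\le C\eta^{3/2}n.
\end{gathered}\tag{14}
$$

To see this, fix $Q$. With probability at least $1/2$, we have $|y|\le2\sqrt{\eta n}$, $\|Qy\|_4^4\le C\eta^2n$, $|Qy|\le C\sqrt\eta\|Q\|_F$ and $|y\cdot Qy-\eta\operatorname{tr}Q|\le C\eta\sqrt n$. Gaussian isoperimetry puts $y$ within $C\eta\sqrt n$ of this set, except with probability $e^{-2a\eta n}$. A union bound proves Eq. (14).

Call a vector $v$ *slight* if $\|v\|_\infty=O(1)$ and $|v|=O(\sqrt{\eta n})$. By Hölder's inequality, Eq. (14) implies

$$
|Qy\circ v|=O(\eta^{3/4}\sqrt n)\quad\text{for every slight }v, \tag{15}
$$

even if $v$ depends on $y$.

**Lemma 4.** *Assume (L), (C) and stability. For small $\eta$ and large $n$, uniformly in $b$,*

$$
\ln\mathbb E\,e^{\Psi(b+y)}\le\Psi(b)+\eta n/2+C\eta^{5/4}n.
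$$

*Proof.* Let $m'=\tanh h'$ maximize $F_{b+y}$. We will trace $m'$ back to one of a family of separated states at bias $b$, and then sum over that family with (C).

*Step 1: $m'$ is nearly optimal at bias $b$.* Call $\Psi(b)-F_b(m)$ the deficit of $m$, and let $\mathcal M(\delta)$ be the set of points with deficit at most $\delta n$. For large $n$, a $\sqrt{2\delta n/c_0}$-separated subset of $\mathcal M(\delta)$ has fewer than $e^{2\delta n}$ points. Otherwise, $\lfloor e^{2\delta n}\rfloor$ of them would violate (C). In particular, $\mathcal M(\delta)$ has a net of this radius and size.

With high probability, $m'$ has deficit at most $4\sqrt\eta\,n$. Using the nets, with high probability also $y\cdot m\le C\sqrt j\,\eta n$ on $\mathcal M(j\eta)$ for each of the finitely many relevant integers $j\ge1$. Then

$$
\Psi(b+y)-\Psi(b)\le\max_j\,(1-j+C\sqrt j)\,\eta n\le C\eta n.
$$

The left side has nonnegative median and is $\sqrt n$-Lipschitz in $y$. Gaussian concentration gives $\mathbb Ee^{2(\Psi(b+y)-\Psi(b))}\le e^{C\eta n}$. By the Cauchy-Schwarz inequality, we may therefore discard events of probability $e^{-a\eta n}$, with $a$ a large constant. Outside such an event, concentration for $y$ and $2y$ gives

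$$
\Psi(b)-F_b(m')\le\Psi(b+2y)-2\Psi(b+y)+\Psi(b)\le C_1\eta n.
$$

Put $\delta=2C_1\eta$, and let $\mathcal N_1$ be a net of $\mathcal M(\delta)$ as above.

*Step 2: expansion near a fixed center.* Let $c$ be a point of the cube, and evaluate $d,D,\tilde J,T,\chi,E$ at $c$. Suppose that $m_1=\tanh h_1$ and $m_2=\tanh h_2$ lie within $O(\sqrt{\eta n})$ of $c$, and put $\Delta=h_2-h_1$. The mean value theorem and Eq. (3) give

$$
\begin{aligned}
m_2-m_1&=D\Delta+v_0\circ\Delta,\\
R(h_2)-R(h_1)&=(I-\tilde JD)\Delta+e,\\
e&=-\tilde J(v_0\circ\Delta)+v_1\circ\Delta+(c+v_2)\circ S\big(v_3\circ\Delta-2[c]D\Delta\big),
\end{aligned}\tag{16}
$$

with slight vectors $v_0,\dots,v_3$. Suppose that Eq. (14) holds for $Q=I,\,T,\,\chi,\,\tilde J\chi,\,E,\,S[c]\chi$. The last two matrices have Frobenius norm $o(\sqrt n)$. Applying Eqs. (14) and (15) term by term, we obtain

$$
\begin{aligned}
|e|&=O(\eta^{3/4}\sqrt n)&&\text{if }\Delta=-sTy,\ 0\le s\le1,\\
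\chi y\cdot e&=O(\eta^{5/4}n)&&\text{if }|\Delta|=O(\sqrt{\eta n}).
\end{aligned}\tag{17}
$$

We may impose these bounds at all centers in any fixed set of $e^{2\delta n}$ points.

*Step 3: removing the response to $y$.* Use a center $c\in\mathcal N_1$ near $m'$, and let $\tilde m=\tanh(h'-Ty)$. Since $R(h')=y$, Eqs. (12), (16) and (17) give

$$
|R(h'-sTy)-(1-s)y|\le C_2\eta^{3/4}\sqrt n.
$$

Integrating $\nabla F_b=-R$ along this path, we find

$$
\begin{aligned}
F_b(\tilde m)-F_b(m')&=\tfrac12y\cdot\chi y+O(\eta^{5/4}n),\\
y\cdot(m'-\tilde m)&=y\cdot\chi y+O(\eta^{5/4}n).
\end{aligned}
$$

By Eqs. (12) and (14), $y\cdot\chi y=\eta(n-|\tilde m|^2)+O(\eta^{3/2}n)$. Hence

$$
\Psi(b+y)=F_b(\tilde m)+y\cdot\tilde m+\tfrac\eta2(n-|\tilde m|^2)+O(\eta^{5/4}n). \tag{18}
$$

Moreover, $\tilde m$ lies in the compact set $\mathcal T$ of points in $\mathcal M(\delta)$ with $|R|\le C_2\eta^{3/4}\sqrt n$. This set does not depend on $y$.

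*Step 4: summing over states.* Repeatedly select a maximizer of $F_b$ in what remains of $\mathcal T$, and delete the open ball of radius $\sqrt{2\delta n/c_0}$ around it. By Step 1, (C) applies to the selected set $\mathcal N_2$. Some $c\in\mathcal N_2$ lies within $O(\sqrt{\eta n})$ of $\tilde m$ and has $F_b(c)\ge F_b(\tilde m)$.

Apply Step 2 at this center, with $m_1=c$ and $m_2=\tilde m$. Both residuals $R$ have norm $O(\eta^{3/4}\sqrt n)$, so Eq. (3) gives $|\Delta|=O(\sqrt{\eta n})$. By Eq. (12),

$$
y\cdot D\Delta=\chi y\cdot(I-\tilde JD)\Delta-Ey\cdot D\Delta.
$$

Equations (14)–(17) therefore give $y\cdot(\tilde m-c)=O(\eta^{5/4}n)$. Outside the discarded events, Eq. (18) now implies

$$
e^{\Psi(b+y)}\le e^{C\eta^{5/4}n}\sum_{c\in\mathcal N_2}e^{F_b(c)+y\cdot c+\eta(n-|c|^2)/2}.
$$

Take expectations, using $\mathbb Ee^{y\cdot c}=e^{\eta|c|^2/2}$, and apply (C). ∎

Iterating Lemma 4 up to a fixed time $t$ gives

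$$
\ln\mathbb Ee^{\Psi(b+W_t)}\le\Psi(b)+tn/2+Ct\eta^{1/4}n.
$$

To bound the left side from below, draw $\sigma$ from the Gibbs measure and use Eq. (6) with the law of $y=t\sigma+W_t$. Its relative entropy is $tn/2-I(\sigma;y)$. Guessing each $\sigma_i$ by the sign of $y_i$ shows that $I(\sigma;y)\ge{\rm Ent}(\sigma)-\epsilon_tn$, where $\epsilon_t\to0$ as $t\to\infty$. Also, $\Psi(b+y)\ge F_b(\sigma)+y\cdot\sigma$ and $\mathbb EF_b(\sigma)+{\rm Ent}(\sigma)=\ln Z(b)$. Thus

$$
\ln Z(b)\le\Psi(b)+(\epsilon_t+Ct\eta^{1/4})n.
$$

Choose $t$ large and then $\eta$ small. Together with part (b), this proves that (L) and (C) are sufficient in Theorem 1(c). Their necessity follows from Lemma 3 and part (a), which we prove now.

*Proof of Theorem 1(a).* We test the sum rule at strong biases. For $x<1-d_0$, replace $H(x)$ by its tangent at $1-d_0$. The resulting functional $\bar F_b\ge F_b$ is continuously differentiable, and its entropy term has curvature at least $\kappa(1-d_0)$ in each $m_i$. The other terms have a bounded Hessian. For a small constant $d_0$, $\bar F_b$ is therefore $1$-strongly concave.

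Fix $\tau>0$ and $d\in[\tau,d_0/2]^n$. Let $m=\sqrt{1-d}$, and choose $b$ so that $m$ is stationary. Then $m$ maximizes both $\bar F_b$ and $F_b$. Put $Q=(-\nabla^2F_b(m))^{-1}$.

On the event of Eq. (14), let $z$ be the vector $u$ with all entries of size larger than $\eta^{1/4}$ set to zero. Then $|z-Qy|=O(\eta^{3/4}\sqrt n)$. For small $\eta$, the functionals $F_{b+y}$ and $\bar F_{b+y}$ agree near $m+z$. By Taylor expansion, their gradient there has norm $O(\eta^{3/4}\sqrt n)$, with constants depending on $\tau$. Strong concavity gives

$$
\Psi(b+y)=\Psi(b)+y\cdot m+\tfrac\eta2\operatorname{tr}Q+O(\eta^{5/4}n).
$$

The exceptional event is negligible for large $a$, since $\Psi(b+y)\le\Psi(b)+y\cdot m+|y|^2/2$ always holds. Thus

$$
\ln\mathbb Ee^{\Psi(b+y)}=\Psi(b)+\tfrac\eta2\big(|m|^2+\operatorname{tr}Q\big)+O(\eta^{5/4}n).
$$

By exactness and Eq. (5), the left side is $\Psi(b)+\eta n/2+o(n)$. Since $\eta$ is arbitrary and $\|S\|_F=o(\sqrt n)$, we obtain, for every fixed $\tau$,

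$$
\operatorname{tr}A(d)^{-1}=\sum_id_i+o(n)\quad\text{uniformly on }[\tau,d_0/2]^n. \tag{19}
$$

Now take $\Lambda=1/d+Sd$. By Eqs. (9) and (10), $A(G)=[\Lambda]+\zeta-J$, $\ 1/(\Lambda+\zeta)\le G\le d$, and $G(0^+)=d$. Equations (11) and (19) show that $\Phi(G(\zeta))$ changes by $o(n)$ on every bounded interval of $\zeta>0$. It is $O(n/\zeta)$ for large $\zeta$, so $\Phi(d)=o(n)$. Lipschitz continuity extends this to $[0,d_0/2]^n$, and Eq. (8) gives (L). ∎

We next show that, at moderate coupling, averaging many competing states would produce a state better than the best one.

*Proof of Theorem 2.* The machine is stable, so it suffices to derive (C) from (L). For $0\le x<1$, multiplying out the series for $\kappa$ and dropping positive terms gives

$$
(\kappa(x)-0.4)(1.688-x)\ge1.0128-0.0374x+0.041x^3+0.044x^4>1.
$$

The last inequality follows from the tangent to this convex polynomial at $x=0.43$. Set $\hat\kappa=\min(\kappa,2)$ and $\rho=1/(\hat\kappa(x)-0.4)$. Then $\rho\le1-x+0.688$. With $\gamma=0.4-0.58\times0.688>0$, we obtain

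$$
1/\rho+S\rho\le\hat\kappa(x)+S(1-x)-\gamma\qquad\text{for all }x\in[0,1]^n. \tag{20}
$$

Let $m$ be a random point of the cube with mean $\bar m$ and covariance $\Gamma$. Put $x=\bar m^2$ and $x'=\mathbb Em^2=x+\operatorname{diag}\Gamma$. Let $\Lambda$ be the average of $\hat\kappa(\xi)+S(1-\xi)$ over $\xi$ in the segment from $x$ to $x'$. Integrating $\nabla U$ gives

$$
U(x)-U(x')\ge\tfrac12\operatorname{tr}([\Lambda]\Gamma).
$$

Since $1/\rho$ is convex, averaging Eq. (20) shows that $\Lambda-\gamma$ satisfies the hypothesis of Eq. (10). By Lemma 1, the negative part of $[\Lambda]-\gamma-J$ has Frobenius norm $o(\sqrt n)$. Concavity of $H$ gives $\mathbb EU(m^2)\le U(x')+\frac14\operatorname{tr}(S\,{\rm Cov}(m^2))$. Altogether,

$$
\mathbb EF_b(m)\le F_b(\bar m)-\frac\gamma2\operatorname{tr}\Gamma+o(\sqrt n)\big(\|\Gamma\|_F+\|{\rm Cov}(m^2)\|_F\big). \tag{21}
$$

Take $c_0=\gamma/32$ and a set $\mathcal F$ as in (C). Points with deficit above $c_0r^2n$ contribute at most $e^{\Psi(b)}$ in total. Let $m$ be uniform on the set $\mathcal F'$ of the other points, if there are any. Apply Eq. (7) to $X=(m,m^2)$, and then Eq. (21) conditionally on $\omega$. This gives

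$$
\mathbb E\big|m-\mathbb E[m|\omega]\big|^2\le r^2n/16+o(n).
$$

Since the points are $r\sqrt n$-separated, $\omega$ determines $m$ with error probability at most $1/2$. By Fano's inequality, $\ln|\mathcal F'|\le2n/L+O(1)$. As $L$ is arbitrary, $|\mathcal F'|=e^{o(n)}$, and (C) follows. ∎

It remains to treat the Gaussian ensemble of Ref. [2].

*Proof of Theorem 3.* With high probability, Eq. (1) holds, the row sums of $S^2$ tend to $\alpha g^2<1$, and $\|S-\bar S\|\to0$, where $\bar S=\mathbb ES$.

A pair of walks contributes to $\mathbb E\ell_k(\rho)^2$ only if it uses each of its edges at least twice. Its graph has minimum degree at least two, and hence at most $k$ vertices. Thus $\mathbb E\ell_k(\rho)^2=O(1)$, and Eq. (8) gives $\Phi(\rho)=o(n)$ in probability for each small $\rho$.

On a ball $\|J\|\le C$, the function $\Phi(\rho)$ is $O(\sqrt n)$-Lipschitz in the Frobenius norm of $J$. A Lipschitz extension of it deviates from its median by $\epsilon n$ with probability at most $2e^{-\epsilon^2n^2/C}$. A union bound over a grid of $e^{O(n)}$ values of $\rho$ proves (L). The same Lipschitz bound shows that (L) survives the allowed change of $J$. Theorem 1(b) gives the lower bound on $\ln Z$.

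For the upper bound we use several replicas, following the idea of Ref. [5]. Fix a small $\tau$ and $p=\lceil1/\tau\rceil$. Let $c$ range over a grid of mesh $\tau$ in $[-1+\tau,1-\tau]^n$, and let $\pi_c$ be the product measure with mean $c$. Define

$$
Y=\sum_{l=1}^p(\sigma^l-c)(\sigma^l-c)^{\rm T},\qquad
\Xi=\sum_{i<j}\big(J_{ij}Y_{ij}-\tfrac12\bar S_{ij}Y_{ij}^2\big).
$$

The average of $e^\Xi$ over $J$ is one. By Markov's inequality, with high probability $\ln\mathbb E_{\pi_c^{\otimes p}}e^\Xi\le Cn\ln(1/\tau)$ for all $c$.

Let $\mu$ be any law of $\sigma$, with mean $m$ and covariance $\Gamma$, and let $c$ be the grid point nearest to $m$. Then

$$
\begin{aligned}
{\rm KL}(\mu\|\pi_c)&=\sum_iH(m_i^2)-{\rm Ent}(\mu)+O(\tau n),\\
\mathbb E_{\mu^{\otimes p}}Y_{ij}^2&\le p\,(d_id_j+C\tau+4|\Gamma_{ij}|)+Cp^2(\Gamma_{ij}^2+\tau^4).
\end{aligned}
$$

Apply Eq. (6) to $\mu^{\otimes p}$ and divide by $p$. Since $\bar S_{ij}=O(1/n)$, we obtain, simultaneously for all $\mu$,

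$$
{\rm Ent}(\mu)+\tfrac12\operatorname{tr}(J\Gamma)\le U(m^2)+Cn\tau\ln(1/\tau)+C\|\Gamma\|_F+Cp\|\Gamma\|_F^2/n+o(n).
$$

The allowed change of $J$ adds only $o(\sqrt n)\|\Gamma\|_F+o(n)$ to this bound.

Decompose the Gibbs measure by Eq. (7), and apply the bound to each conditional law. The chain rule for entropy gives

$$
\ln Z(b)\le\Psi(b)+\frac n{2L}+Cn\tau\ln(1/\tau)+o(n)
$$

for all $b$. Let $L\to\infty$ and $\tau\to0$. ∎

Exactness also controls the averages needed for learning. Suppose that, at the given biases, all points with deficit $o(n)$ lie within $o(\sqrt n)$ of one point $m^*$. For $t\to0$ slowly enough,

$$
\ln\langle e^{tu\cdot\sigma}\rangle=\Psi(b+tu)-\Psi(b)+o(tn)=t\,u\cdot m^*+o(tn),
$$

uniformly in $u\in[-1,1]^n$, where $\langle\cdot\rangle$ is the Gibbs average. Thus $u\cdot\sigma/n$ concentrates at $u\cdot m^*/n$. Taking $u$ to be $m^*$ or an independent replica gives

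$$
|\langle\sigma\rangle-m^*|^2=o(n),\qquad \|\langle\sigma\sigma^{\rm T}\rangle-m^*m^{*{\rm T}}\|_F^2=o(n^2).
$$

The root-mean-square errors of these estimates of the model averages in the log-likelihood gradient therefore vanish.

To summarize, we have characterized the stable machines, with vanishing weights and bounded norm, on which the Bethe approximation is exact for all biases. The stability analysis of Ref. [2] sees only the squared weights. The further information needed is carried by the signed loop sums and by the total weight of competing states, and by the loop sums alone when the squared weights at each unit sum to at most $0.58$. We have not determined whether (L) implies (C) in the rest of the stable range. Our results also concern the global Bethe optimum, and do not assert that a particular iteration finds it.

---

[1] G. E. Hinton and R. R. Salakhutdinov, Science **313**, 504 (2006).

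[2] H. Huang and T. Toyoizumi, Phys. Rev. E **91**, 050101(R) (2015).

[3] D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. **35**, 593 (1977).

[4] M. Gabrié, E. W. Tramel, and F. Krzakala, Advances in Neural Information Processing Systems **28** (2015).

[5] W.-K. Chen, D. Panchenko, and E. Subag, Commun. Pure Appl. Math. **76**, 1329 (2023).

[6] A. Dembo and A. Montanari, Ann. Appl. Probab. **20**, 565 (2010).

[7] A. Basak and S. Mukherjee, Probab. Theory Relat. Fields **168**, 557 (2017).

[8] A. Montanari and M. Ren, arXiv:2608.06500 (2026).

[9] R. Eldan, F. Koehler, and O. Zeitouni, Probab. Theory Relat. Fields **182**, 1035 (2022).

[10] S. Wang, arXiv:2608.22159 (2026).

[11] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, arXiv:2604.11729 (2026).

[12] G. Parisi and M. Potters, J. Phys. A **28**, 5267 (1995).

[13] M. Chertkov and V. Y. Chernyak, J. Stat. Mech. P06009 (2006).

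[14] A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard, and L. Zdeborová, J. Stat. Mech. 113301 (2019).

[15] R. Monasson, Phys. Rev. Lett. **75**, 2847 (1995).

[16] M. Opper and O. Winther, Phys. Rev. E **64**, 056131 (2001).

[17] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[18] Y. Watanabe and K. Fukumizu, Advances in Neural Information Processing Systems **22** (2009).

[19] A. El Alaoui, A. Montanari, and M. Sellke, Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science (2022).

[20] H. Lee, J. S. Sandhu, and J. Shi, arXiv:2609.30590 (2026).
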